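# Doubly Exponential Running-Time Tails for Generating Random Variables by Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of von Neumann, Forsythe and Monahan obtain transcendental distributions from uniform deviates by arithmetic and comparisons. The chance that they need more than $n$ steps decays no faster than geometrically. It is shown that every density with a piecewise rational logarithmic derivative can be generated exactly, by the same operations and a fixed table of constants, so that this chance is at most $\exp(-2^{cn})$. For the exponential, normal and gamma distributions the bound is optimal, apart from $c$, in two classes: algorithms that use a bounded number of uniform deviates, and algorithms whose table is built from finitely many real numbers by arithmetic and square roots. With neither restriction the chance is still at least $\exp(-2^{Cn^3})$. Real arithmetic is taken to be exact and of unit cost.

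## 1. Introduction

Von Neumann [15] generated exponential deviates without computing a logarithm. Forsythe [8] carried the idea to densities $e^{-G(x)}$, and Monahan [12] to power series whose coefficient ratios are given as a table. All three methods repeat a trial until it is accepted. If the acceptance probability is $p_A<1$, the number $T$ of steps satisfies $\Pr(T>n)\ge(1-p_A)^n$. The slowest of $M$ deviates therefore takes at least of order $\log M$ steps.

The acceptance-complement method of Kronmal and Peterson [11] has no such loop. Greaves [9] and Devroye [7] have recently used it to obtain bounded running times for the gamma and other distributions. They count a logarithm or an exponential as one step, however, and these are the functions that von Neumann's method was meant to avoid. Knuth and Yao [10] determined the best possible tail of the cost when random bits are counted. The present paper asks the same question for arithmetic on uniform deviates.

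The answer for the exponential, normal and gamma distributions is $\exp(-2^{\Theta(n)})$, in the two classes of algorithms named in the abstract. In these classes the slowest of $M$ deviates can be made to take of order $\log\log M$ steps, and no fewer.

The upper bound needs a faster logarithm. The method of the arithmetic-geometric mean [4] obtains $B$ bits from $O(\log B)$ square roots of numbers that depend on the argument. With Newton's method for the roots, this is $O(\log^2B)$ arithmetic operations (see [3] for this measure of cost), and it would lead only to a tail $\exp(-2^{c\sqrt n})$. Here all the square roots are moved into a table that does not depend on the argument, which leaves $O(\log B)$ operations.

The model and the results are stated in Section 2. The logarithm is treated in Section 3 and the generator in Section 4. The lower bounds occupy Sections 5 and 6, and examples follow in Section 7.

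## 2. Arithmetic Algorithms

Fix a *table* $c_1,c_2,\dots$ of real numbers. An *arithmetic algorithm* is a binary tree, possibly infinite, each of whose nodes performs one of the following steps:

- generate a new independent uniform $(0,1)$ deviate;
- read the next unread entry of the table;
- form $1$, or the sum, difference, product or quotient of two earlier values;
- branch according to whether an earlier value is positive;
- deliver an earlier value as $X$ and stop.

With probability one it must stop without dividing by zero. The number of steps taken is $T$.

A table has *type $m$* if each entry after the $m$th is $1$, or comes from earlier entries by one arithmetic operation or one square root. It has *finite type* if this holds for some $m$. In particular, a program with finitely many real constants has a table of finite type. Square roots are never applied to random quantities.

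**Theorem 1.** *Let $f$ be a density. Suppose that finitely many points divide the line into open intervals, on each of which either $f=0$, or $f>0$ and $f'/f$ is a rational function. Then $f$ can be generated by an arithmetic algorithm that uses at most five uniform deviates and a table of finite type, and for which*
$$\Pr(T>n)\le\exp(-2^{cn})$$
*for some $c>0$ and all large $n$.*

This covers the Pearson family and Forsythe's densities $e^{-G}$ with $G$ rational.

For the converse, put $\psi(t)=-\log\Pr(X>t)$. Assume that $\psi$ is finite and that, for some $\alpha,\beta>0$ and all large integers $t$,
$$\alpha\le\psi(t+1)-\psi(t)\le\beta\,\psi(t)/t. \tag{1}$$
Then $\alpha t/2\le\psi(t)\le t^{O(1)}$ for large $t$. Condition (1) holds whenever $f'/f\sim-\gamma x^j$ as $x\to+\infty$, with $\gamma>0$ and $j\ge0$, because l'Hôpital's rule then gives $\psi'\sim\gamma x^j$. Thus it holds for the exponential, normal and gamma distributions.

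**Theorem 2.** *Let an arithmetic algorithm deliver $X$ with a distribution satisfying (1). There is a constant $C$ such that the following hold for all large $n$.*

(i) *If the number of uniform deviates used is bounded, then $\Pr(T>n)\ge\exp(-2^{Cn})$, whatever the table.*

(ii) *If the table has finite type, then $\Pr(T>n)\ge\exp(-2^{Cn})$, however many deviates are used.*

(iii) *In every case, $\Pr(T>n)\ge\exp(-2^{Cn^3})$.*

The algorithm of Theorem 1 meets the conditions of both (i) and (ii). The statement about the slowest of $M$ independent runs follows from
$$1-e^{-M\Pr(T>n)}\le\Pr(\max T>n)\le M\Pr(T>n).$$

Three standard results will be used. Write $\|P\|$ for the maximum of $|P|$ on $[0,1]^n$. For a nonzero polynomial of degree at most $d$, the inequality of Brudnyi and Ganzburg [5] gives
$$\operatorname{vol}\{u\in[0,1]^n:|P(u)|\le\delta\|P\|\}\le4n\delta^{1/d}. \tag{2}$$
Markov's inequality, applied in each variable, gives for $u,u'$ in the cube
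$$|P(u)-P(u')|\le2nd^2\|P\|\max_i|u_i-u_i'|. \tag{3}$$
The third result is quantifier elimination [2, Theorem 14.16], in two forms.

**(Q1)** A first-order formula in a bounded number of variables, involving $s$ real polynomials of degree at most $d\ge2$, is equivalent to a quantifier-free one involving $(sd)^{O(1)}$ polynomials of degree $d^{O(1)}$.

**(Q2)** Suppose a formula has $l$ free and $k$ existentially quantified variables, and involves integer polynomials of degree at most $2$ with coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free one whose polynomials have degree $2^{O(k)}$ and integer coefficients of at most $\tau2^{O(kl)}$ bits.

## 3. A Logarithm with Tabulated Square Roots

Given $k\ge1$, put $\varepsilon=2^{-2^k}$ and $N=2k+4$. Define
$$a_0=1,\quad b_0=\varepsilon,\quad p_i=a_ib_i,\quad a_{i+1}=\frac{a_i+b_i}2,\quad b_{i+1}=\sqrt{p_i},$$
$$\kappa=2^Na_N^2-\sum_{i<N}2^ip_i .$$
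These constants are produced from $1$ by $O(k)$ arithmetic operations and square roots. The argument $x$ below may be complex, since a complex operation is a bounded number of real ones.

**Algorithm L.**

1. $y\leftarrow2x/(x^2+1)$, $S\leftarrow(x^2-1)/(x^2+1)$, $v\leftarrow-S$, $i\leftarrow0$.
2. $S\leftarrow S+v/2^{i+1}$.
3. $v\leftarrow v(y^2-p_i)/(y^2+p_i)$, then $y\leftarrow(y+p_i/y)/2$.
4. $i\leftarrow i+1$. If $i<N$, go to 2.
5. Deliver $L_k(x)=S/\kappa$.

The recursion for $y$ is the scaled Newton iteration of Ninomiya [14], which composes Zolotarev's functions (see [13]). The sum $S$ is a form of the classical Landen–Gauss scheme for Jacobi's zeta function [1, §17.6]. What is added here is that the scheme is started at a nearly degenerate modulus, where the elliptic integral becomes a logarithm. No knowledge of elliptic functions is needed for the proof.

**Theorem 3.** *Given the constants above, Algorithm L takes $O(k)$ arithmetic operations. There is an absolute constant $C_0$ such that $|L_k(e^u)-u|\le C_0\,2^{-2^k}$ for all complex $u$ with $|u|\le1/2$.*

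*Proof.* Let $y_i$ and $v_i$ be the successive values of $y$ and $v$, regarded as functions of $u$. Then $y_0=\operatorname{sech}u$, $v_0=-\tanh u$, and $v_i=y_i^{-1}\,dy_i/du$ by induction. Implied constants in this proof are absolute.

First consider the convergence of $y_i$. Put $\varepsilon_i=b_i/a_i$, $z_i=y_i/a_i$ and $\delta_i=z_i-1$. Direct calculation gives
$$\varepsilon_{i+1}=\frac{2\sqrt{\varepsilon_i}}{1+\varepsilon_i},\qquad \delta_{i+1}=\delta_i\,\frac{z_i-\varepsilon_i}{z_i(1+\varepsilon_i)}. \tag{4}$$
Since $|\cosh u-1|<0.13$, we have $|\delta_0|\le1/4$. If $|\delta_i|\le1/4$, then $\operatorname{Re}z_i\ge\varepsilon_i/2$, so $|z_i-\varepsilon_i|\le|z_i|$ and $|\delta_{i+1}|\le|\delta_i|$. Hence $|\delta_i|\le1/4$ for all $i$, and no denominator in step 3 vanishes.

From $\varepsilon_{i+1}\ge\sqrt{\varepsilon_i}$ we get $\varepsilon_i\ge2^{-1/4}$ for $i\ge k+2$. Also $1-\varepsilon_{i+1}\le(1-\varepsilon_i)^2$. Let $s_i=\max(|\delta_i|,1-\varepsilon_i)$. Then $s_{k+2}\le1/4$, and (4) gives $s_{i+1}\le2s_i^2$ for $i\ge k+2$. Therefore $s_N\le\varepsilon^4$. Since $2^N\le16\varepsilon^{-2}$ and $a_N\le1$,
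$$2^N(y_N^2-a_N^2)=O(\varepsilon^2). \tag{5}$$

Next we bound $\kappa$. Put $\kappa_N=a_N^2$ and $\kappa_i=2\kappa_{i+1}-p_i$, so that $\kappa_0=\kappa$. We have $p_{i+1}\ge p_i$ and $2a_{i+1}^2-p_i\le a_i^2$. Downward induction gives $p_i\le\kappa_i\le a_i^2$, and so
$$\varepsilon\le\kappa\le1. \tag{6}$$

Now let $g=(1-\varepsilon^2/y_0^2)^{1/2}$. This is analytic on the disc and equals $1+O(\varepsilon^2)$. Let a prime denote the operator $g\,d/du$, and put $w_i=y_i'/y_i=gv_i$. We claim that
$$w_i^2=4^i\left(a_i^2+b_i^2-y_i^2-p_i^2/y_i^2\right). \tag{7}$$
For $i=0$, both sides equal $(1-y_0^2)(1-\varepsilon^2/y_0^2)$. In general the right side equals $4^{i+1}(a_{i+1}^2-y_{i+1}^2)$. Since $y_{i+1}'=w_i(y_i-p_i/y_i)/2$, equation (7) implies
$$(y_{i+1}')^2=w_i^2\,(y_{i+1}^2-p_i)=4^{i+1}(a_{i+1}^2-y_{i+1}^2)(y_{i+1}^2-b_{i+1}^2).$$
Division by $y_{i+1}^2$ gives (7) for $i+1$.

The function $y_i$ is not constant, so $w_i$ may be cancelled after differentiating (7). This gives $w_i'=4^i(p_i^2/y_i^2-y_i^2)$. Combining it with $4y_{i+1}^2=y_i^2+2p_i+p_i^2/y_i^2$, we obtain
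$$2^{-i-1}w_i'=2^{i+1}y_{i+1}^2-2^iy_i^2-2^ip_i .$$
Sum over $i<N$ and write $W=\sum_{i<N}2^{-i-1}v_i$. By (5),
$$(gW)'=\kappa-\operatorname{sech}^2u+O(\varepsilon^2).$$
Every $v_i$ vanishes at $u=0$. Dividing by $g$, integrating from $0$, and dividing by $g$ again gives
$$W=\kappa u-\tanh u+O(\varepsilon^2).$$
The final value of $S$ is $\tanh u+W$. By (6), $L_k(e^u)=u+O(\varepsilon)$. ∎

An arbitrary complex $w\ne0$ is reduced to this range as follows. Repeated squaring of $2$ and a binary search find $e$ and $2^e$, where $e$ is the integer with $1/2\le4^{-e}|w|^2<2$. A bounded number of comparisons finds an integer $l$ nearest to $8\arg w/\pi$. Then
$$\log w=e\log2+\sqrt{-1}\,\pi l/8+\log x,\qquad x=2^{-e}\exp(-\sqrt{-1}\,\pi l/8)\,w, \tag{8}$$
with principal logarithms and $|\log x|\le1/2$. The reduction takes $O(\log(2+|\log|w||))$ steps and finitely many real constants.

## 4. The Generator

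Theorem 1 is proved by combining Algorithm L with the acceptance-complement method [11]. As in the series method [6, Chapter IV], the acceptance test is evaluated only as accurately as needed.

Let $I$ be one of the intervals on which $f>0$. Partial fractions give
$$\log f(y)=R(y)+\operatorname{Re}\sum_{j=1}^J\beta_j\log(y-\alpha_j),\qquad y\in I, \tag{9}$$
where $R$ is a real rational function, and $\beta_j$ and $\alpha_j\notin I$ are complex constants.

At each end of $I$, either $f$ is asymptotic to a multiple of a power, or it tends to $0$ or $\infty$ faster than every power. Since $f$ is integrable, there is an integer $\ell\ge1$ such that $f=O(|y-a|^{-1+1/\ell})$ at each finite end $a$, and $f=O(|y|^{-1-1/\ell})$ at each infinite end.

Cut two end pieces from each $I$, chosen so that these bounds have total integral less than $1/2$ over all the end pieces. On them, let $r=0$ and let $q$ be the bound. What remains is compact, and $f$ is continuous on it. Divide it into finitely many pieces carrying constants $r\ge0$ and $q>0$ such that
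$$r\le f\le r+q, \tag{10}$$
and such that the integral of $q$ over these pieces is less than $1/2$. Put $q=r=0$ elsewhere. Then $\int r>0$. Finally, multiply $q$ by the constant that makes it a density. This preserves (10).

On each piece, $q$ is proportional to the density of $\varphi(U)$, where $U$ is uniform and $\varphi(U)$ is one of $a+\lambda U$, $a+\lambda U^\ell$, $\lambda U^{-\ell}$. If the piece has $q$-mass $\mu$, then $q(\varphi(U))=\mu/|\varphi'(U)|$, which is rational in $U$.

**Algorithm A.**

1. Choose a piece with probability equal to its $q$-mass. Generate $U$ and $V$. Set $Y\leftarrow\varphi(U)$ and $Z\leftarrow Vq(Y)+r(Y)$.
2. Apply the reduction (8) to $w_0=Z$ and to each $w_j=Y-\alpha_j$. Set $k\leftarrow1$.
3. Compute an approximation $\Delta_k$ to $\Delta=\log f(Y)-\log Z$ from (8) and (9), with $L_k(x)$ in place of each $\log x$.
4. If $|\Delta_k|\le C_12^{-2^k}$, set $k\leftarrow2k$ and go to 3.
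5. If $\Delta_k>0$, deliver $Y$. Otherwise deliver a deviate with the step density $r/\int r$.

Here $C_1=C_0(1+\sum|\beta_j|)$, so that $|\Delta_k-\Delta|\le C_12^{-2^k}$. Step 1 uses three uniform deviates and step 5 at most two.

The table begins with the finitely many real constants needed for $f$, $q$, $r$ and (8), together with $C_1$. It continues with the constants of Section 3 for $k=1,2,4,\dots$, including their intermediate results. It therefore has finite type.

*Proof of Theorem 1.* Given $Y$, the variable $Z$ is uniform on an interval of length $q(Y)$. Hence
$$\Pr(|\Delta|\le\eta)\le\int(e^\eta-e^{-\eta})f(y)\,dy=2\sinh\eta .$$
The loop continues beyond stage $k$ only if $|\Delta|\le2C_12^{-2^k}$, which has probability $O(2^{-2^k})$. In particular, it ends with probability one.

When it ends, $\Delta_k$ has the sign of $\Delta$. So $Y$ is delivered exactly when $Z<f(Y)$, and by (10) this contributes $f-r$ to the density of the output. The remaining mass is $\int r$, and step 5 contributes $r$. Thus the output has density $f$.

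On each piece, $|w_j|^2$ is a fixed nonzero rational function of $(U,V)$. Applying (2) to its numerator and denominator gives
$$\Pr\bigl(|\log|w_j||>s\bigr)=O(e^{-c's})$$
for some $c'>0$.

Let $k$ be a power of two. Except with probability $O(\exp(-c''2^k))$, where $c''>0$, every $|\log|w_j||$ is at most $2^k$ and the loop ends by stage $k$. In that event step 2 costs $O(k)$. The loop, including the reading of the table, costs $O(1+2+4+\dots+k)=O(k)$. Given $n$, take the largest such $k$ for which the total is at most $n$. It is at least a fixed multiple of $n$, and the theorem follows. ∎

## 5. Algorithms with a Bounded Number of Deviates

Both lower bounds start from the same observation. If $\Pr(T>n)\le\frac12e^{-\psi(t)}$, then
$$\tfrac12e^{-\psi(t)}\le\Pr(X>t,\ T\le n)\le e^{-\psi(t)}. \tag{11}$$
So a computation of $n$ steps must produce events of many prescribed, very small probabilities.

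At most $2^n$ paths of the tree stop within $n$ steps. Along each of them, carry numerators and denominators separately. Every value then becomes a quotient of polynomials of degree at most $2^n$ in the uniform deviates. All these polynomials are computed with $O(n)$ additions, subtractions and multiplications.

*Proof of Theorem 2(i).* Suppose that at most $K$ deviates $u_1,\dots,u_K$ are used. Let $h_K(t,u)$ be the indicator of the event $\{X>t,\ T\le n\}$. It is defined by $2^{O(n)}$ polynomial conditions of degree $2^{O(n)}$ in $(t,u)$.

We replace integration by an algebraic substitute. For $k=K,\dots,1$, let
$$h_{k-1}(t,u_1,\dots,u_{k-1})=\sup\lambda(b-a),$$
the supremum being over $\lambda\ge0$ and $0\le a<b\le1$ such that $h_k\ge\lambda$ for all $u_k\in(a,b)$. These functions take values in $[0,1]$. Their graphs are defined by formulas whose number of variables is bounded in terms of $K$. By (Q1) there is $D=2^{C'n}$, with $C'>0$ depending only on $K$, such that:

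(a) every set $\{u_k\in[0,1]:h_k\ge\lambda\}$ has at most $D$ components;

(b) $Q(t,h_0(t))=0$ for all $t$, for some nonzero real polynomial $Q$ of degree at most $D$.

For (b), take the product of the nonzero polynomials describing the graph of $h_0$, and note that this graph has no interior.

By (a), the set on which $h_k\ge\lambda$ has length at most $Dh_{k-1}/\lambda$. Integrating over $\lambda$ gives, for $0<\eta<1$,
$$h_{k-1}\le\int_0^1h_k\,du_k\le\eta+\Lambda h_{k-1},\qquad\Lambda=D\log(1/\eta).$$
If $\Lambda\ge2$, iteration yields
$$h_0(t)\le\Pr(X>t,\ T\le n)\le\Lambda^K(h_0(t)+\eta). \tag{12}$$

Put $L=D^4$ and $\eta=e^{-2\psi(2L)}$, and suppose that $\Pr(T>n)\le\frac12e^{-\psi(2L)}$. Implied constants now depend only on $K$ and the distribution. By (1), $\Lambda=L^{O(1)}$, and $\Lambda^K\eta\le\frac14e^{-\psi(2L)}$ for large $n$. So (11) and (12) give $h_0(t)>0$ and
$$\log h_0(t)=-\psi(t)+O(\log L),\qquad L\le t\le2L. \tag{13}$$

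Write $Q(t,h)=\sum_jq_j(t)h^j$. Discard the integers of $[L,2L]$ that lie at distance less than $1$ from a complex root of some nonzero $q_j$. There are at most $2D(D+1)$ of them. For two remaining integers $t,t'$ and any such root $\zeta$, we have $|t-\zeta|/|t'-\zeta|\le L+1$. Hence $\log|q_j(t)|$ and $\log|q_j(t')|$ differ by at most $D\log(L+1)$.

At each remaining $t$ the terms $q_j(t)h_0(t)^j$ sum to zero and are not all zero. The two largest in modulus therefore differ by a factor of at most $D$. Attach their pair of indices to $t$.

If $t$ and $t'$ receive the same pair, then $\log h_0(t)-\log h_0(t')=O(D\log L)$. By (13) and (1), $|t-t'|=O(D\log L)$. There are $O(D^2)$ pairs, so $L=O(D^3\log L)$. This is false for large $n$.

Therefore $\Pr(T>n)>\frac12e^{-\psi(2L)}$. Since $\psi(2L)=2^{O(n)}$, part (i) is proved. ∎

## 6. Algorithms with Any Number of Deviates

The degree in the preceding argument grows too rapidly with $K$ to be useful here, so the constants are examined instead. Each small probability forces a rational function of the constants to have a corresponding order of magnitude. It turns out that $m$ constants cannot supply $m+1$ widely separated orders of magnitude. This is a quantitative form of the familiar fact that transcendence degree bounds the rank of a valuation.

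Suppose that the first $n$ entries of the table are of type $m\le n$, and write $c=(c_1,\dots,c_m)$. The *length* of an integer polynomial is the sum of the absolute values of its coefficients.

**Lemma.** *There is an absolute integer $C_2$ such that the following holds with $D=2^{C_2n}$. Let $t\ge2$ be an integer with $\psi(t)\ge D$ and $\Pr(T>n)\le\frac12e^{-\psi(t)}$. Then there are integer polynomials $F,G$ in $m$ variables, of degree at most $D$ and length at most $\exp(D^{m+1}\log t)$, which do not vanish at $c$ and satisfy*
$$\psi(t)/D\le\log|F(c)/G(c)|\le D\psi(t).$$

*Proof.* Implied constants are absolute. By (11), some path of at most $n$ steps is followed and delivers $X>t$ with a probability $v$ satisfying
$$2^{-n-1}e^{-\psi(t)}\le v\le e^{-\psi(t)}. \tag{14}$$

Regard the deviates as a point $u\in[0,1]^n$. For each value tested on the path, and for $X-t$, form the product of numerator and denominator, with the sign that the path requires. Omit those products that vanish identically in $u$, since their tests always have the same outcome. Adjoin the polynomials $u_i$ and $1-u_i$.

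This gives nonzero polynomials $P_1,\dots,P_J$ of degree at most $d=2^{n+1}$, with $J\le3n+1$. The set $A=\{u:\text{all }P_j(u)>0\}$ lies in the cube and has volume $v$.

Put $\delta=(8nJ)^{-d}$. By (2), some point of the cube has $|P_j|>\delta\|P_j\|$ for every $j$. By (3), it can be rounded to a point $u^*$, whose coordinates are binary fractions of $2^{O(n)}$ bits, such that
$$\tfrac12\delta\|P_j\|\le|P_j(u^*)|\le\|P_j\|\qquad\text{for all }j.$$
Let $\rho$ be the supremum of the numbers $s$ for which
$$\text{there is }u\text{ with }P_j(u)>s|P_j(u^*)|\text{ for all }j. \tag{15}$$

We compare $\rho$ with $v$. If $s>0$ and $4nJs^{1/d}<v$, then by (2) some point of $A$ satisfies (15). Conversely, let $u$ satisfy (15) with $s>0$, and put $h=s\delta/(4nd^2)$, which is less than $1$. By (3), $A$ contains every point of the cube whose coordinates are within $h$ of those of $u$. Hence $v\ge h^n$. Together these give
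$$(v/4nJ)^d\le\rho\le4nd^2\delta^{-1}v^{1/n}.$$
By (14), for some $D_1=2^{O(n)}$,
$$\psi(t)/n-D_1\le\log(1/\rho)\le D_1(\psi(t)+1). \tag{16}$$

Now write (15) as an existential formula, with $s$ and the first $m$ table entries as its free variables. Introduce one quantified variable for each of the following:

- each of the remaining table entries up to the $n$th;
- each coordinate of $u$ and of $u^*$;
- each intermediate result in the computation of the $P_j$ at $u$ and at $u^*$.

A square root is specified by a quadratic equation and a sign condition. The signs of the $P_j(u^*)$ are written into the formula. There are $O(n)$ quantified variables. The polynomials have degree at most $2$ and integer coefficients of $2^{O(n)}+O(\log t)$ bits.

Apply (Q2). At $c$ the formula holds exactly for $s<\rho$. Therefore $\rho$ is a root of one of the resulting polynomials $\sum_iq_i(c)s^i$ that does not vanish identically in $s$. After enlarging $D_1$, its total degree is at most $D_1$, and the length of each $q_i$ is at most $\exp(2^{O(n(m+1))}\log t)$.

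The two largest terms $q_i(c)\rho^i$ and $q_j(c)\rho^j$, with $i>j$, are nonzero and differ in modulus by a factor of at most $D_1$. Thus
$$\bigl|\,\log|q_i(c)/q_j(c)|-(i-j)\log(1/\rho)\,\bigr|\le\log D_1,\qquad1\le i-j\le D_1.$$
Take $F=q_i$ and $G=q_j$. By (16) and $\psi(t)\ge D$, the lemma follows once $C_2$ is large enough. ∎

*Proof of Theorem 2(ii) and (iii).* Let $n$ be large and put $\Gamma=D^{3m+5}$. For $i=0,\dots,m$, let $t_i$ be the least positive integer with $\psi(t_i)\ge\Gamma^{i+1}$. By (1), $\psi(t_i)\le2\Gamma^{i+1}$ and $\log t_i=O(n^3)\le D$.

Suppose that $\Pr(T>n)\le\frac12e^{-\psi(t_m)}$. The lemma supplies polynomials $F_i,G_i$ of length at most $e^H$, where $H=D^{m+2}$. The numbers $z_i=F_i(c)/G_i(c)$ and $\lambda_i=\log|z_i|$ satisfy
$$\Gamma^{i+1}/D\le\lambda_i\le2D\,\Gamma^{i+1}. \tag{17}$$

We construct an algebraic relation among $z_0,\dots,z_m$. Define $E$ by $E+1=2((m+1)D)^m$, so that $E\le2D^{2m}$. Seek integers $R_\nu$, indexed by $\nu\in\{0,\dots,E\}^{m+1}$, such that
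$$\sum_\nu R_\nu\prod_{i=0}^mF_i^{\nu_i}G_i^{E-\nu_i}=0$$
identically in the $m$ variables.

There are $N_0=(E+1)^{m+1}$ unknowns and at most $((m+1)ED+1)^m\le N_0/2$ linear equations. The coefficients are integers of modulus at most $B=e^{(m+1)EH}$. By Siegel's lemma, such a system has a nonzero integer solution with every $|R_\nu|\le N_0B$. Hence
$$\log\sum_\nu|R_\nu|\le(m+1)E(H+2)\le D^{3m+3}. \tag{18}$$
Evaluation at $c$ gives $\sum_\nu R_\nu z^\nu=0$.

Among the indices with $R_\nu\ne0$, let $\nu^*$ be the greatest in lexicographic order, comparing $\nu_m$ first. Let $\nu$ be any other such index, and let $i$ be the highest place where it differs from $\nu^*$. By (17),
$$\log|z^{\nu^*}/z^\nu|\ge\lambda_i-E\sum_{j<i}\lambda_j\ge\bigl(D^{3m+4}-8D^{2m+1}\bigr)\Gamma^i>D^{3m+3}.$$
By (18), the term $R_{\nu^*}z^{\nu^*}$ exceeds in modulus the sum of all the others. This is a contradiction.

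It follows that
$$\Pr(T>n)>\tfrac12\exp(-2\Gamma^{m+1})\ge\exp\bigl(-2^{C_3n(m+1)^2}\bigr)$$
for an absolute constant $C_3$ and all large $n$, uniformly in $m\le n$. Fixing $m$ gives (ii). The first $n$ entries of any table are of type $n$, which gives (iii). ∎

## 7. Examples

For the exponential distribution, the functions $q$ and $r$ can be chosen more simply than in Section 4. Take $q(y)=(1+y)^{-2}$ for $y>0$. Let $r=q/2$ on $(0,3)$ and $r=0$ elsewhere. The ratio $f/q=(1+y)^2e^{-y}$ rises from $1$ to $4/e<3/2$ and then decreases. Its value at $3$ is $16e^{-3}$, which lies between $1/2$ and $1$. So (10) holds.

**Algorithm E.**

1. Generate $U$ and $V$. Set $Y\leftarrow U/(1-U)$.
2. If $U<3/4$, set $V\leftarrow V+1/2$. Set $Z\leftarrow V(1-U)^2$.
3. Find the sign of $-Y-\log Z$ as in steps 2–4 of Algorithm A.
4. If it is positive, deliver $Y$.
5. Otherwise generate a new $U$ and deliver $3U/(4-3U)$.

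This uses at most three uniform deviates. The proof of Theorem 1 applies unchanged, and the tail of the running time is optimal in the sense of Theorem 2(i) and (ii).

The geometric distribution with fixed parameter $p\in(0,1)$, which is one of Monahan's examples, also satisfies (1). The largest integer $X$ with $(1-p)^X\ge U$ has this distribution. Repeated squaring and a binary search find it in $O(\log(2+X))$ steps. Its optimal tail in the same two classes is therefore $\exp(-2^{\Theta(n)})$ as well.

Monahan's Cauchy example shows that some condition like (1) is needed. The density is rational, so the test $Z<f(Y)$ in Algorithm A can be made directly and the running time is bounded.

Three questions remain open here. The first is whether $n^3$ can be lowered to $n$ in Theorem 2(iii). The second is whether Theorem 1 holds with only finitely many constants. The third is the best tail for transcendental densities of bounded support, such as the truncated exponential, to which Theorem 2 does not apply. No claim is made about bit complexity or about speed in floating point.
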